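# Which Semantic Transformations Can Be Smoothed? A Sharp Growth Criterion for Dimension-Free Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing handles a semantic transformation well when it is resolvable, that is, closed under composition. For non-resolvable transformations, GSmooth adds one noise coordinate per pixel. We ask when this dependence on the image dimension can be avoided, and show that the answer is governed by the growth $N(j)$ of the Lie algebra that the transformation generates. If $\sum_j j^{-2}\log N(j)<\infty$, an analytic transformation can be certified at a dimension-free radius, with no surrogate network and no pixel noise. This covers defocus, zoom and rotational blur in analytic form. The condition is sharp: every regular growth rate that violates it admits one-parameter transformations on which the radius of every smoothing scheme tends to zero. Without a growth assumption, we determine the worst-case radius for $n$ pixels and $m$ parameters to be $(\log n/\log 2m)^{-\Theta(\log 2m)}$. The impossibility results hold for input-dependent, learned and latent noise alike.

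## 1. Introduction

Image classifiers can be misled by blur, rotation and other changes that leave the content of an image intact. Such a semantic transformation has few parameters, so one hopes for a robustness certificate that does not deteriorate with the number of pixels.

For transformations that compose like a group, this hope is met by randomizing the parameters (Fischer et al., 2020; Li et al., 2021). Most transformations do not compose in this way. Two defocus blurs, for instance, do not make a defocus blur. GSmooth (Hao et al., 2022) treats these non-resolvable cases by dimension augmentation. It fits a surrogate network and adds latent noise with as many coordinates as the image, to hide the composition error.

This leaves a basic question open. *Is noise of the full image dimension needed, and for which transformations is a dimension-free certificate possible at all?*

In this paper we answer the question for analytic transformations. The relevant quantity is the **bracket growth** $N(j)$, which counts the augmented parameters that make a transformation resolvable up to order $j$. We prove that

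$$\sum_{j\ge1}\frac{\log N(j)}{j^2}<\infty$$

suffices for a dimension-free certificate (Theorem 1), and that no weaker regular growth condition does (Theorem 2). The boundary therefore lies far beyond resolvability. Growth $\exp(j/\log^2 j)$ is always harmless, while growth $\exp(j/\log j)$ is not. We then quantify the unavoidable loss when the growth is unrestricted (Theorem 3). Both impossibility results rest on a new isoperimetric estimate for nilpotent groups of growing class.

## 2. Related Work

### 2.1 Smoothing against Semantic Transformations

Randomized smoothing was developed for additive perturbations (Lécuyer et al., 2019; Cohen et al., 2019). Fischer et al. (2020) and Li et al. (2021) extend it to composable transformations, and absorb interpolation errors with pixel noise. Korzh et al. (2023) treat general resolvable transformations and name the non-resolvable case as the main limitation of their method. Niazi et al. (2026) certify ellipsoids adapted to the data, with the covariance frozen at the certified point. The work closest to ours is Hao et al. (2022), from which we take the idea of restoring resolvability through extra noise coordinates.

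Known impossibility results concern full-dimensional norm balls (Blum et al., 2020; Yang et al., 2020) or Gaussian noise with input-dependent variance (Súkeník et al., 2022). To our knowledge, none applies to arbitrary smoothing against a one-parameter analytic transformation.

### 2.2 Origins of the Techniques

Theorem 1 uses the quadratic iteration of small-divisor theory. Our condition has the form of Brjuno's (1971), with dimensions in place of small divisors. Theorem 2 plays the role of Yoccoz's (1995) optimality theorem, although the proofs are unrelated. Noise shaped by a norm ball appears in Hardt and Talwar (2010).

The impossibility proofs borrow four ideas: dyadic algebras of controlled growth (Lenagan and Smoktunowicz, 2007), elementary matrices as a source of expansion (Shalom, 1999; Kassabov, 2007), minimum-degree arguments for Følner sets (Erschler, 2003), and the level-set argument of Namioka (1964).

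## 3. Proposed Method

### 3.1 Problem Formulation

Fix a norm $\|\cdot\|$ on $\mathbb C^n$ and a set of images $\mathcal X\subset\mathbb R^n$. Let $\mathcal X_s$ be the open $s$-neighborhood of $\mathcal X$ in $\mathbb C^n$. For a parameter $\theta\in\mathbb C^m$, write $|\theta|$ for its $\ell_1$ norm.

A transformation $\tau(\theta,x)$ is **analytic** if it is holomorphic on $\{|\theta|<1\}\times\mathcal X_1$, is real for real arguments, and satisfies

$$\|\tau(\theta,z)-z\|\le|\theta|. \tag{1}$$

This inequality fixes the unit in which radii are measured. For example, take the root-mean-square norm and let $\mathcal X$ be its real unit ball. Defocus blur with Fourier interpolation is then analytic, and the unit is an absolute constant times one pixel.

A **smoothing scheme** assigns a probability law $\mu_x$ on $\mathbb R^n$ to each input. It turns a classifier $f:\mathbb R^n\to[0,1]^K$ into $G(x)=\mathbb E_{Y\sim\mu_x}f(Y)$. The scheme has **distortion** $\delta$ and **scale** $r$ if, for all $x\in\mathcal X$ and all real $|\theta|<1$,

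$$\mathbb E_{Y\sim\mu_x}\|Y-x\|\le\delta,\qquad \mathrm{TV}\big(\mu_x,\mu_{\tau(\theta,x)}\big)\le|\theta|/r. \tag{2}$$

Let $r^*(\tau,\delta)$ be the supremum of the scales attainable with distortion $\delta$.

The scale is the certified radius per unit of margin. If $p_A,p_B$ are the two largest entries of $G(x)$, then (2) shows that the prediction is unchanged at $\tau(\theta,x)$ whenever

$$|\theta|<\tfrac r2\,(p_A-p_B). \tag{3}$$

Conversely, if (3) is a valid certificate for every $f$, the scheme has scale $r/2$. Indeed, given an event $S$, take the binary classifier with first score $\frac12(1+\mathbf 1_S-\mu_{\tau(\theta,x)}(S))$. It is tied at $\tau(\theta,x)$ and has margin $\mu_x(S)-\mu_{\tau(\theta,x)}(S)$ at $x$. The usual Gaussian-form radius is at least a constant times $\sigma(p_A-p_B)$, so upper bounds on $r^*$ apply to it as well.

### 3.2 Certified Bound for Transformations of Summable Growth

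As a formal power series in $t$, the map $\tau(t\theta,\cdot)$ is the time-one flow of a unique vector field:

$$\tau(t\theta,\cdot)=\exp\big(tV_1^\theta+t^2V_2^\theta+\cdots\big).$$

Give $V_i^\theta$ weight $i$. Let $\mathfrak g_j$ be the real span of all iterated Lie brackets of total weight $j$, where each factor has its own real parameter and single fields count as brackets. Define

$$N_\tau(j)=\max\Big\{1,\ \sum_{i\le j}\dim\mathfrak g_i\Big\},\qquad \mathfrak B(N)=\sum_{a\ge1}\frac{\log N(2^a)}{2^a}.$$

For nondecreasing $N$, the sum $\mathfrak B(N)$ is finite exactly when $\sum_j j^{-2}\log N(j)$ is.

**Theorem 1** (**Dimension-free certified bound**, proof in Appendix A.1). *Let $\tau$ be analytic with $\mathfrak B(N_\tau)<\infty$, and let $0<\delta<1$. There is a random map $\Xi$ on $\mathcal X_{1/4}$, drawn independently of the input, that moves every point by at most $\delta$ and for which the scheme $Y=\Xi(x)$ has scale*

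$$r=2^{-14}\,\delta\,e^{-4\mathfrak B(N_\tau)}.$$

**Remark.** The bound involves neither $n$ nor the norm. In each of the following cases the growth is polynomial, so $r/\delta$ is bounded below in terms of $q$ or $m$ alone.

- *Group actions.* If $\tau$ comes from an action of a $q$-dimensional Lie group, then $N_\tau(j)\le qj$.
- *Commuting transformations.* All brackets vanish, and $V_j^\theta$ is homogeneous of degree $j$ in $\theta$. Hence $N_\tau(j)\le\binom{m+j}{m}$. This includes all analytic convolution blurs on a periodic grid, such as defocus blur.
- *Averaged linear motions.* Let matrices $A_1,\dots,A_q$ span a Lie algebra. Let $\tau(\theta,\cdot)$ be an average of maps $\exp(\sum_i c_iA_i)$, where the $c_i$ are bounded random linear forms in $\theta$. Elements of $\mathfrak g_j$ are polynomials of degree at most $j$ in the $A_i$, so $N_\tau(j)\le j\binom{q+j}{q}$ by the Poincaré–Birkhoff–Witt theorem. With $q=1$, this includes zoom and rotational blur defined from a discretized generator.

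### 3.3 Impossibility for Transformations of Divergent Growth

Call $N:\mathbb N\to[2,\infty)$ **regular** if it is nondecreasing and the ratio $\log N(2j)/\log N(j)$ is at most $2$ and tends to $2$.

**Theorem 2** (**The growth condition is sharp**, proof in Appendix A.3). *Let $N$ be regular with $\mathfrak B(N)=\infty$. There are a constant $C$ and one-parameter analytic transformations $\tau_1,\tau_2,\dots$ such that $N_{\tau_J}\le CN$ for every $J$ and*

$$r^*(\tau_J,1/100)\longrightarrow0.$$

*In each example the coordinates are grouped into patches, and the norm is the largest Euclidean norm of a patch.*

Multiplying $N$ by $C$ adds only $\log C$ to $\mathfrak B(N)$. The two theorems therefore give a criterion.

**Corollary 1.** *For regular $N$, the following are equivalent.*

1. *For every $C\ge1$, the scale $r^*(\tau,1/100)$ is bounded away from zero over all dimensions, all norms and all analytic $\tau$ with $N_\tau\le CN$.*
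2. *$\sum_j j^{-2}\log N(j)<\infty$.*

## 4. Proof Sketch and Theoretical Analysis

### 4.1 Proof Sketch of Theorems 1 and 2

The map $\Xi$ is a composition of independent random flows. Layer $a$ uses the brackets with weights in $[2^a,2^{a+1})$. When an attack passes through this layer, its leading part is absorbed as a small shift of the layer's noise, and the residual vanishes to twice the previous order. Hiding the shift costs a factor equal to the dimension of the layer. At order $2^a$, this factor costs only its $2^a$-th root in radius. The logarithms of these costs add up to a multiple of $\mathfrak B(N_\tau)$.

For the converse, we let a nilpotent group act on images. Any scheme of large scale and small distortion yields a set of group elements that is almost invariant and whose images are close together. We show that no such set exists. If a set is spread over distance $D$ in two noncommuting families of directions of dimension $d$, then it is spread over distance $D^2d^{1/4}$ in the directions of their brackets. The extra factors $d^{1/4}$ accumulate to the same kind of sum.

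### 4.2 Theoretical Insights

- **The transformation determines the augmented coordinates.** The brackets supply all the noise directions that are needed. Their number is controlled by how the transformation composes, and need not depend on the image size.
- **The obstruction requires noncommutativity.** Commuting transformations satisfy Theorem 1 even when they are far from resolvable. Failure requires independent brackets to appear at an almost exponential rate.
- **Better surrogates cannot remove the obstruction.** Any encoder, latent noise and decoder together define laws $\mu_x$. Theorem 2 applies to all of them.

### 4.3 Rate Analysis without a Growth Assumption

The next result measures the loss in terms of the number of pixels. It also shows that the loss persists when only the average pixel error is constrained.

**Theorem 3** (**Worst-case rate**, proof in Appendix A.4). *There are absolute constants $c,C>0$ with the following property. Let $n\ge(2m)^C$ and $L=\log n/\log 2m$. Some $m$-parameter transformation, analytic for the $\ell_\infty$ norm on $\mathbb C^n$, forces every scheme with $\mathbb E\frac1n\sum_i|Y_i-x_i|\le1/100$ on $\mathcal X$ to have scale*

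$$r\le L^{-c\log 2m}.$$

*This is tight up to the constant in the exponent: in any norm and for $0<\delta<1$, every analytic $\tau$ has $r^*(\tau,\delta)\ge\delta L^{-C\log 2m}$.*

## 5. Conclusion

We identified a sharp growth condition for dimension-free smoothing against analytic semantic transformations. The condition holds for common non-resolvable blurs, and beyond it no smoothing scheme is dimension-free in the worst case.

The results have several limitations. They are theoretical, the constants are far from practical, and we do not analyze the cost of sampling $\Xi$. Analyticity excludes discontinuous corruptions such as pixelate. The impossibility results use synthetic nonlinear transformations. They concern certificates of the form (3), and do not restrict methods that evaluate the classifier on a grid of attack parameters. We leave open whether the threshold is the same for the Euclidean norm alone, or for linear transformations.

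## Appendix A. Proofs of Theorems

### A.1 The Proof of Theorem 1

We use one elementary fact. Shifting the uniform law on the unit ball of a $d$-dimensional normed space by $v$ changes it by at most $d\|v\|/2$ in total variation. Indeed, the two balls both contain the ball of radius $1-\|v\|/2$ about $v/2$.

**The layers.** For $a\ge0$, put

$$n_a=N_\tau(2^{a+1}),\qquad \kappa_a=2^{-a-6}/n_{a+1},\qquad s_a=(1+2^{-a})/2.$$

Choose radii $\rho_a\downarrow1/\delta$ with $(\rho_{a+1}/\rho_a)^{2^a}=\kappa_a$. This is possible because

$$n_0\rho_0=\frac{n_0}{\delta}\prod_{a\ge0}\big(2^{a+6}n_{a+1}\big)^{2^{-a}}\le\frac{2^{14}e^{4\mathfrak B(N_\tau)}}{\delta}=\frac1r. \tag{4}$$

Let $\|\cdot\|_a$ be the supremum norm on $\{|t|<\rho_a\}\times\mathcal X_{s_a}$. It is a norm on the real space

$$\mathcal E_a=\bigoplus_{2^a\le j<2^{a+1}}t^j\mathfrak g_j,$$

being finite by Cauchy's estimates and nondegenerate by the identity theorem. We have $\dim\mathcal E_a\le n_a$.

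Draw independent $G_a$ uniformly from the unit balls of the spaces $\mathcal E_a$. With $\exp$ denoting the time-one flow, set

$$\Xi=\lim_{J\to\infty}\exp(G_J)\circ\cdots\circ\exp(G_0)\Big|_{t=1}.$$

By the Schwarz lemma, $G_a$ has size at most $\rho_a^{-2^a}\le\kappa_a\delta$ at $t=1$. So the limit exists on $\mathcal X_{1/4}$ and moves points by at most $\delta/32$.

**Passing the attack through the layers.** Fix a real $\theta$. We may assume $|\theta|<r$. Define

$$\varepsilon_0=\rho_0|\theta|,\qquad \varepsilon_{a+1}=3\cdot2^a\kappa_a\varepsilon_a,\qquad \eta_a=n_a2^a\varepsilon_a.$$

Then $\eta_0\le|\theta|/r<1$ and $\eta_{a+1}\le\eta_a/10$.

Let $R_0=\tau(t\theta,\cdot)$. Given $R_a$, let $\Delta_a$ be the part of the Taylor series of $R_a-\mathrm{id}$ of degree less than $2^{a+1}$ in $t$, and put

$$R_{a+1}=\exp(G_a)\circ R_a\circ\exp(-G_a-\Delta_a). \tag{5}$$

We prove three statements by induction on $a$:

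1. As a formal series, $R_a=\exp(W)$ with $W\in\prod_{j\ge2^a}t^j\mathfrak g_j$.
2. $R_a$ is holomorphic on $\{|t|<\rho_a\}\times\mathcal X_{s_a}$, and $\|R_a-\mathrm{id}\|_a\le\varepsilon_a$.
3. $R_a$ depends only on $\theta$ and $G_0,\dots,G_{a-1}$.

They hold for $a=0$ by (1). Assume them for $a$. Since $\exp(W)\equiv\mathrm{id}+W$ modulo $t^{2^{a+1}}$, we have $\Delta_a\in\mathcal E_a$. Cauchy's estimates give $\|\Delta_a\|_a\le2^a\varepsilon_a\le1$.

Modulo $t^{2^{a+1}}$, composition in (5) is addition, so $R_{a+1}\equiv\mathrm{id}$. The Baker–Campbell–Hausdorff formula now gives statement 1 for $a+1$. Statement 3 is clear.

For statement 2, take $|t|<\rho_{a+1}$ and $z\in\mathcal X_{s_{a+1}}$. Put $\gamma=s_a-s_{a+1}\ge16\kappa_a$. On the ball of radius $\gamma$ about $z$, the Schwarz lemma bounds $G_a$, $R_a-\mathrm{id}$ and $\Delta_a$ by $\kappa_a$, $\kappa_a\varepsilon_a$ and $2^a\kappa_a\varepsilon_a$ respectively. All trajectories in (5) therefore stay within $4\kappa_a\le\gamma/4$ of $z$. On the ball of radius $\gamma/2$, the field $G_a$ is $\frac18$-Lipschitz. Comparing (5) with $\exp(G_a)\circ\exp(-G_a)=\mathrm{id}$ by Grönwall's inequality gives

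$$\|R_{a+1}(z)-z\|\le e^{1/8}\big(\kappa_a\varepsilon_a+e^{1/8}2^a\kappa_a\varepsilon_a\big)\le\varepsilon_{a+1}.$$

**The coupling.** Let $x\in\mathcal X$ and $t=1$. Equation (5) says that $\exp(G_a)\circ R_a=R_{a+1}\circ\exp(G_a+\Delta_a)$. Apply this successively. All points involved stay in $\mathcal X_{1/2}$, and $R_a\to\mathrm{id}$ there. Hence $\Xi(\tau(\theta,x))$ is obtained from the formula for $\Xi(x)$ by replacing each $G_a$ with $G_a+\Delta_a$.

Given the earlier layers, $\Delta_a$ is fixed. So $G_a+\Delta_a$ can be coupled to a uniform variable, independent of the past, with failure probability at most $n_a\|\Delta_a\|_a/2\le\eta_a/2$. The total variation distance is thus at most $\sum_a\eta_a/2\le|\theta|/r$. ∎

### A.2 An Isoperimetric Estimate

Throughout, $M\ge M_0$ is an integer, where $M_0$ is a sufficiently large absolute constant. Fix integers $d_a$ with

$$d_0=M,\qquad d_a^{1.9}\le d_{a+1}\le d_a^2. \tag{6}$$

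Then $M^{1.9^a}\le d_a\le M^{2^a}$. Define

$$\lambda_a=6\cdot4^a\lceil\log M\rceil,\qquad H_a=\lambda_a^4d_a^{3/4},\qquad D_0=1,\quad D_{a+1}=D_a^2d_a^{1/4}.$$

Since $\lambda_a=O(\log^3d_a)$, each fixed power of $\lambda_a$ used below is at most $d_a^{0.01}$, uniformly in $a$.

**Compression maps.** Let $U_a=\mathbb R^{d_a}$ with norm $|\cdot|=\nu_a\|\cdot\|_2$, where $\nu_0=1$ and $\nu_a\le1$. Tensor products carry the Hilbert tensor norm. We choose the $\nu_a$ and linear maps $Q_a:U_a\otimes U_a\to U_{a+1}$ with entries in $\{0,\pm1\}$ so that

$$|Q_aW|\le|W|\ \text{ for all }W,\qquad |Q_aW|\ge d_a^{-0.06}|W|\ \text{ if }\operatorname{rank}W\le(d_{a+1}/d_a)^{0.8}. \tag{7}$$

If $d_{a+1}=d_a^2$, take the identity and $\nu_{a+1}=\nu_a^2$. Otherwise, use two facts about a random $d'\times d^2$ sign matrix $Q$ with $d\le d'\le d^2$. Both hold with probability tending to one as $d\to\infty$, for an absolute constant $C$.

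- Its operator norm is at most $Cd$ (Vershynin, 2018, Theorem 4.4.5).
- $\|QW\|_2\ge\frac12\sqrt{d'}\,\|W\|_2$ for all $d\times d$ matrices $W$ of rank at most $d'/(Cd)$ (Candès and Plan, 2010, Theorem 2.3).

Taking such a matrix and $\nu_{a+1}=\nu_a^2/(Cd_a)$ gives (7).

**A graded algebra.** Split a finite integer interval $I$ into its maximal dyadic subintervals. Let $U_I$ be the tensor product with one factor $U_a$ for each piece of length $2^a$, and let $U_\emptyset=\mathbb R$. For adjacent intervals, define the *merge* $U_I\otimes U_{I'}\to U_{I\cup I'}$ by applying the maps $Q_a$ to sibling dyadic pieces until none remain. Merging is associative and contractive, and it preserves integer coordinates.

Let $\mathcal A_0=\mathbb R$. For $j\ge1$, let $\mathcal A_j$ consist of the sequences $\beta=(\beta_i)_{i\in\mathbb Z}$ with $\beta_i\in U_{[i,i+j)}$ that are periodic with period $2^{\lceil\log_2j\rceil}$. For $\beta\in\mathcal A_j$, define $(\beta\beta')_i$ as the merge of $\beta_i\otimes\beta'_{i+j}$. This gives a graded associative algebra with $\mathcal A_1=\mathbb R^M$. It satisfies

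$$(\beta\beta')_0=Q_a(\beta_0\otimes\beta'_0)\qquad\text{for }\beta,\beta'\in\mathcal A_{2^a}. \tag{8}$$

We need three dimension bounds:

$$\dim\mathcal A_j\le2jM^j,\qquad \dim\mathcal A_j\le2j\,d_a^5\ \ (j<2^{a+1}),\qquad \dim\mathcal A_{2^a}\le2^ad_a^{1.12}. \tag{9}$$

The first follows from $d_a\le M^{2^a}$. For the second, each piece length occurs at most twice, and $2\sum_{i\ge0}1.9^{-i}<5$. For the third, a non-dyadic interval of length $2^a$ has pieces of lengths $2^{a-1},2^{a-2},\dots,2^b,2^b$ for some $b<a$. Its space therefore has dimension at most $d_a^{1/0.9}$.

**The group.** Fix $k=2^J$ and discard all degrees above $k$. Let $\Gamma$ be the group of $3\times3$ matrices $I+X$, where the entries of $X$ are integer elements of $\mathcal A_1\oplus\cdots\oplus\mathcal A_k$. For $i\ne j$, write $E_{ij}(\beta)=I+\beta e_{ij}$. Let $\Sigma$ be the set of the $6M$ matrices $E_{ij}(\beta)$ with $\beta$ a standard basis vector of $\mathcal A_1$.

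Let $\Omega\subset\Gamma$ consist of the elements whose coordinates in each degree $j$ have absolute value at most $M^{4j^2}$. Right multiplication by $\sigma\in\Sigma$ uses each $Q_a$ at most once in a merge, and $Q_a$ has absolute row sums at most $M^{2^{a+1}}$. On $\Omega$, it therefore changes a coordinate of degree $j$ by at most $M^{2j+4(j-1)^2}$. This change depends only on degree $j-1$. For uniform $g\in\Omega$, a union bound gives

$$\mathbb P(g\sigma\notin\Omega)\le\sum_{j\ge1}18jM^j\cdot M^{2j+4(j-1)^2-4j^2}\le20/M. \tag{10}$$

Call $g,g'\in\Omega$ a **far pair** if $g'=gE_{12}(Z)$ for some $Z\in\mathcal A_k$ with

$$|Z_0|\ge D_J=\exp\Big(\frac k8\sum_{a<J}\frac{\log d_a}{2^a}\Big). \tag{11}$$

For $F\subset\Omega$, let $\partial F$ be the number of pairs $(g,\sigma)\in F\times\Sigma$ with $g\sigma\notin F$.

**Proposition 1.** *Every nonempty $F\subset\Omega$ with $\partial F\le M|F|/4$ contains a far pair.*

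To prove it, define an **$(a;i,j)$-line** to be a coset $\{gE_{ij}(\beta):\beta\in\mathcal A_{2^a}\text{ integer}\}$. The **position** of $g$ on its line is the term of index $0$ in the degree-$2^a$ part of $g_{ij}$. This is a vector in $U_a$, and right multiplication by $E_{ij}(\beta)$ adds $\beta_0$ to it. The **count** of $F$ on the line is the largest number of points of $F$ on it whose positions are pairwise at distance at least $D_a$.

**Lemma 1.** *Let $\{i,h,j\}=\{1,2,3\}$, let $a<J$, and let $F\subset\Omega$ be nonempty. Suppose $F$ has count at least $e^{H_a}/2$ on every $(a;i,h)$-line and every $(a;h,j)$-line that it meets. Then $F$ has count at least $e^{H_{a+1}}$ on some $(a+1;i,j)$-line.*

*Proof.* Write $\lambda=\lambda_a$, $D=D_a\ge1$, $H=H_a-1$ and $B=M^{5\cdot4^a}$. Points of $\Omega$ have level-$a$ positions of norm at most $B$, and $100B\le e^\lambda$. Put

$$S=\big\lfloor\lambda(d_{a+1}/d_a)^{3/4}/100\big\rfloor,\qquad T=2\lambda S,\qquad D'=D^2\sqrt S/100.$$

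For large $M_0$, (6) gives

$$S\le\frac H{80\lambda^3},\qquad \frac{HS}4\ge2H_{a+1},\qquad 2T\le\Big(\frac{d_{a+1}}{d_a}\Big)^{0.8}\le B,\qquad d_a^{-0.06}D'\ge D_{a+1}. \tag{12}$$

We use the following packing bound.

(★) *A $D$-separated set of vectors of norm at most $2B$ has at most $e^{\lambda T}$ members within distance $D/4$ of a given affine subspace of dimension at most $T$.*

To see this, cover their projections onto the subspace by $(1+32B)^T$ sets of diameter $1/4$. Two members that project into the same set would be at distance at most $1/4+D/2<D$.

*Step 1: a random path in $F$.* Let $u$, $v$ and $z$ denote the positions of types $(a;i,h)$, $(a;h,j)$ and $(a+1;i,j)$. A move along an $(a;i,h)$-line fixes $v$ and $z$. By (8), a move along an $(a;h,j)$-line that adds $b$ to $v$ fixes $u$ and adds $Q_a(u\otimes b)$ to $z$.

Start at a fixed $g^0\in F$. For $t=1,\dots,T$, make two moves inside $F$.

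- Move along the $(a;i,h)$-line, by a deterministic rule, to a point whose position $u_t$ is farther than $D/4$ from $\operatorname{span}(u_1,\dots,u_{t-1})$. Such a point exists by (★), since $\lambda T<H$.
- Move along the $(a;h,j)$-line to a uniformly random member of a set of at least $e^H$ points with $D$-separated positions. Call the increment $b_t$, so that $|b_t|\le2B$.

The total change in $z$ is $Q_aW$, where $W=\sum_tu_t\otimes b_t$.

*Step 2: $W$ is spread out.* We claim that every possible outcome $W^\circ$ satisfies

$$\mathbb P\big(|W-W^\circ|<D'\big)\le e^{-HS/4}. \tag{13}$$

Apply Gram–Schmidt in the order $u_T,\dots,u_1$. This gives $u_t=\sum_{s\ge t}L_{st}e_s$, with orthonormal $e_s$, $|L_{st}|\le B$ and $L_{tt}>0$. The volume spanned by the $u_t$ does not depend on their order, so $\prod_tL_{tt}\ge(D/4)^T$. If exactly $T'$ indices have $L_{tt}\ge D/8$, it follows that $2^T\le(8B)^{T'}\le e^{\lambda T'}$. Hence $T'\ge S$.

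Let $\Pi$ be the orthogonal projection whose kernel is the row space of $W^\circ$. This kernel has dimension at most $T$. The event in (13) implies

$$\sum_s\Big|\sum_{t\le s}L_{st}\Pi b_t\Big|^2<D'^2.$$

So at least $S/2$ indices $s$ have both $L_{ss}\ge D/8$ and an inner sum of norm less than $D^2/64$. Round each $L_{st}$ up to a multiple $\tilde L_{st}$ of $1/(128BT)$. These indices then satisfy

$$\tilde L_{ss}\ge D/8,\qquad \Big|\sum_{t\le s}\tilde L_{st}\Pi b_t\Big|<D^2/32. \tag{14}$$

There are at most $e^{3\lambda T^2}$ rounded arrays and at most $2^T$ index sets. Fix one of each. Given the path before $b_s$ is drawn, (14) confines $b_s$ to within $D/4$ of a fixed translate of $\ker\Pi$. By (★), this has conditional probability at most $e^{\lambda T-H}$. A union bound shows that the probability in (13) is at most

$$\exp\big(3\lambda T^2+T+(\lambda T-H)S/2\big)\le\exp\big(20\lambda^3S^2-HS/2\big)\le e^{-HS/4}.$$

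*Step 3: many endpoints lie on one line.* By (12) and (13), a maximal $D'$-separated family of outcomes $W$ has at least $e^{2H_{a+1}}$ members. Their differences have rank at most $2T$. By (7) and (12), the corresponding endpoints have $D_{a+1}$-separated positions $z$.

Each endpoint has the form $g^0(I+\beta e_{ih}+\beta'e_{hj}+\beta''e_{ij})$, with $\beta,\beta'\in\mathcal A_{2^a}$ and $\beta''\in\mathcal A_{2^{a+1}}$. The pair $(\beta,\beta')$ is determined by the degree-$2^a$ parts of the endpoint's $(i,h)$ and $(h,j)$ entries. Since the endpoint lies in $\Omega$, this pair takes at most $\exp(2\lambda\dim\mathcal A_{2^a})$ values. By (9), that number is at most $e^{H_{a+1}}$. Endpoints with the same pair lie on one $(a+1;i,j)$-line, which proves the lemma. ∎

*Proof of Proposition 1.* Call a set $(a;i,j)$-thin if its count on every line of that type is less than $e^{H_a}$. Suppose $F$ has no far pair. Then $F$ is $(J;1,2)$-thin.

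Consider any $(a+1;i,j)$-thin subset of $\Omega$. By Lemma 1, each of its nonempty subsets meets some $(a;i,h)$-line or $(a;h,j)$-line with count less than $e^{H_a}/2$. Remove all points on such a line, and repeat until nothing is left. No line is used twice. The set thus splits into two pieces, one of each type, whose counts on lines of that type are all less than $e^{H_a}/2$.

Now suppose $F$ is a union of six sets, one thin for each type at level $a+1$. After this splitting, each type at level $a$ receives two pieces, and their union is thin. By downward induction, $F=\bigcup_{i\ne j}F_{ij}$, where $F_{ij}$ is $(0;i,j)$-thin. A level-$0$ line is a copy of $\mathbb Z^M$, and $D_0=1$. So $F_{ij}$ has fewer than $e^{H_0}\le2^{M/4}$ points on each $(0;i,j)$-line.

A finite set $P\subset\mathbb Z^M$ spans at most $|P|\log_2|P|$ lattice edges. Indeed, for a uniform point of $P$, the entropies of the coordinates, each conditioned on all the others, sum to at most $\log_2|P|$. Moreover, an axis-parallel line with $q$ points carries at most $q-1\le q\log_2q$ edges.

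Consequently, a $(0;i,j)$-line that meets $F$ in a set $P$ with $|P|\le2^{M/2}$ contributes at least $M|P|/2$ to $\partial F$. On every other such line, $F_{ij}$ contains at most a fraction $2^{-M/4}$ of the points of $F$. Therefore

$$|F|\le\sum_{i\ne j}|F_{ij}|\le\frac2M\,\partial F+6\cdot2^{-M/4}|F|<|F|,$$

a contradiction. ∎

We now connect the proposition to smoothing.

**Lemma 2.** *Let $\Psi:\Omega\to\mathbb R^n$, let $\tau$ be analytic for $\mathcal X=\Psi(\Omega)$, and let $\|\cdot\|'\le\|\cdot\|$ be a norm. Suppose that:*

- *$\tau(\theta_\sigma,\Psi(g))=\Psi(g\sigma)$ whenever $g,g\sigma\in\Omega$, for real parameters with $|\theta_\sigma|\le\varepsilon\le10^{-4}$;*
- *$\|\Psi(g)-\Psi(g')\|'\ge1/25$ for every far pair.*

*Then every scheme with distortion $1/100$ in the norm $\|\cdot\|'$ has scale at most $100\varepsilon$.*

*Proof.* Suppose the scale is larger. Let $\varphi_g$ be the density of $\mu_{\Psi(g)}$ with respect to a common measure. Put

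$$\psi_g(y)=\varphi_g(y)\big(1-50\|y-\Psi(g)\|'\big)_+,$$

and put $\psi_g=0$ for $g\notin\Omega$. For $g\in\Omega$ we have $\int\psi_g\ge1/2$. If also $g\sigma\in\Omega$, then (1) and (2) give $\int(\psi_g-\psi_{g\sigma})_+\le0.01+50\varepsilon\le0.015$.

Let $F_{y,u}=\{g:\psi_g(y)>u\}$ for $u>0$. Integrating over $y$ and $u$, and using (10),

$$\iint|F_{y,u}|\ge\frac{|\Omega|}2,\qquad \iint\partial F_{y,u}\le6M|\Omega|\Big(0.015+\frac{20}M\Big)\le0.12\,M|\Omega|.$$

So some nonempty $F_{y,u}$ satisfies the hypothesis of Proposition 1 and contains a far pair. But all its images are at distance less than $1/50$ from $y$, a contradiction. ∎

**Reduction to one parameter.** Our examples will have $6M$ parameters, indexed by $\Sigma$, with $\theta_\sigma=\varepsilon e_\sigma$. Number $\Sigma$ by $1,\dots,6M$, and let $\ell_\sigma$ be the Lagrange basis polynomials for the nodes $0,1,\dots,6M$. Put

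$$\vartheta(t)=\varepsilon\sum_{\sigma=1}^{6M}\ell_\sigma(t/t_0)\,e_\sigma.$$

For $|t|<1$ and $t_0\le1$, we have $|\vartheta(t)|\le C_M\varepsilon t_0^{-6M}|t|$. Take $t_0=(C_M\varepsilon)^{1/(6M)}$. Then $\tau(\vartheta(t),\cdot)$ is an analytic one-parameter transformation, and $\vartheta(\sigma t_0)=\varepsilon e_\sigma$. For small $\varepsilon$, Lemma 2 bounds its scale by

$$C'_M\,\varepsilon^{1/(6M)}. \tag{15}$$

**Normalized patches.** For a complex row vector $v$ and a matrix $A$ near $I$, define

$$v*A=vA\,\Big(\frac{v\cdot v}{vA\cdot vA}\Big)^{1/2},$$

using the bilinear dot product and the principal square root. This is a holomorphic local group action. For real $A$ and a real unit vector $v$, it equals $vA/|vA|$.

Suppose $v$ is within Euclidean distance $1/10$ of a real unit vector and $\|A-I\|\le1/20$. Then $|v\cdot v-1|\le0.21$ and $|vA\cdot vA-v\cdot v|\le2.5\|A-I\|$. It follows that

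$$|v*A-v|\le4\|A-I\|. \tag{16}$$

### A.3 The Proof of Theorem 2

**Choice of dimensions.** Put $\gamma_a=\frac16\log N(2^a)$. By regularity, $\gamma_{a+1}\le2\gamma_a$ for all $a$, and $\gamma_{a+1}\ge1.98\gamma_a$ for all $a\ge a_1$, for some $a_1$. Fix $M\ge\max(M_0,e^{\gamma_{a_1}})$ and set

$$d_a=\big\lceil\exp\max(1.95^a\log M,\ \gamma_a)\big\rceil.$$

These integers satisfy (6), and the maximum equals $\gamma_a$ for all large $a$. Hence $d_a^6\le CN(2^a)$ for a constant $C$, and $\sum_a2^{-a}\log d_a=\infty$. By (11), the number $s=2D_J^{-1/k}$ tends to zero as $J\to\infty$.

**The images.** Let $\mathcal U$ be the orthogonal sum of the spaces $U_{[0,j)}$ for $0\le j\le k$. Let $\beta\in\mathcal A_{j'}$ send $y\in U_{[0,j)}$ to $s^{j'}$ times the merge of $y\otimes\beta_j$. This defines a right action of the algebra on $\mathcal U$, and hence of $\Gamma$ on $\mathcal U^3$. Each $\sigma\in\Sigma$ acts as $I+sX_\sigma$ with $\|X_\sigma\|\le1$.

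Let $e$ be the unit vector of degree $0$ in the first copy of $\mathcal U$. The image of $g$ has one patch for each $g_0\in\Omega$:

$$\Psi(g)=\Big(10\,\frac{e\,g_0^{-1}g}{|e\,g_0^{-1}g|}\Big)_{g_0\in\Omega}.$$

The norm is the largest Euclidean norm of a patch. Let $\tau(\theta,\cdot)$ apply $*A(\theta)$ to every patch, where $A(\theta)=I+\frac1{40}\sum_\sigma\theta_\sigma X_\sigma$. By (16), $\tau$ is analytic. It implements $\sigma$ at $\theta_\sigma=40s\,e_\sigma$.

For a far pair $g,g'$, consider the patch $g_0=g$. In $\Psi(g)$ it equals $10e$. Since $s^k|Z_0|\ge2$, its component along $e$ in $\Psi(g')$ is at most $10/\sqrt5$. So Lemma 2 applies for large $J$. By (15), the associated one-parameter transformation $\tau_J$ satisfies

$$r^*(\tau_J,1/100)\le C'_M(40s)^{1/(6M)}\longrightarrow0.$$

**The growth.** The coefficient of $t^j$ in $\log A(\vartheta(t\theta))$ is the action of a $3\times3$ matrix over $\mathcal A_1\oplus\cdots\oplus\mathcal A_j$. The same holds for commutators of such coefficients with total weight $j$. Since $*$ is a local group action, its infinitesimal action is linear and carries commutators to Lie brackets, up to sign. For $2^a\le j<2^{a+1}$, (9) therefore gives

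$$N_{\tau_J}(j)\le18j^3d_a^5\le d_a^6\le CN(j).$$

The constant $C$ does not depend on $J$. Discarding the finitely many small $J$ and reindexing completes the proof. ∎

### A.4 The Proof of Theorem 3

Let $M=\max(M_0,\lfloor m/6\rfloor)$. Let $k=2^J$ be the largest power of two with $M^{21k^3}\le n$. When the constant $C$ in the theorem is large, $J$ is large and is at least a constant times $\log L$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $M$.

Take $d_a=M^{2^a}$ and $Q_a=\mathrm{id}$. Then $U_I=(\mathbb R^M)^{\otimes|I|}$ and $D_J=M^{kJ/8}$. Put

$$s=4kM^{1/2-J/8}\le1,\qquad p=k^4,\qquad \varrho=1/(Mk^{20}).$$

We build the image from independent random blocks. Each block moves a lattice of signed particles and displays the sign of the particle near the origin.

**One block.** Draw $w_1,\dots,w_k$ uniformly from $[-1,1]^M$. Let $\beta\in\mathcal A_j$ act on $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$, by

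$$e_i\beta=s^j\langle w_{i+1}\otimes\cdots\otimes w_{i+j},\ \beta_i\rangle\,e_{i+j},$$

where the result is zero if $i+j>k$. Then $\Gamma$ acts on three copies of this space. Restrict to the invariant subspace $\mathbb R\times\mathbb R^{3k}$ on which the degree-$0$ coordinates of the second and third copies vanish. The action is unitriangular, and $\sigma$ acts as $I+sX_\sigma$ with $\|X_\sigma\|\le1$.

Draw $\zeta$ uniformly from $[-1,1)^{3k}$, and consider the affine lattice $\{1\}\times(\zeta+2\mathbb Z^{3k})$. Solving one coordinate at a time shows that, for each $g$, exactly one lattice point $y$ has $yg\in\{1\}\times[-1,1)^{3k}$. Call it the *central point* for $g$. The same argument shows that, given the $w_i$, its location $yg$ is uniform in that cube.

For $g\in\Omega$, the matrix entries that raise the degree by $j$ are at most $M^{5jk}$ in absolute value. Back substitution bounds the coordinates of the central point by $(5M^{5k})^k\le M^{6k^2}$. The *particles* are the lattice points that obey this last bound. There are at most $M^{19k^3}$ of them.

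Give each particle an independent uniform sign $\chi_y$. In state $g$, put $v_y=yg/|yg|$. The block consists of the *stored pixels* $v_y/\varrho$ and one *visible pixel*

$$P=\frac{\sum_y\chi_y\,\omega(v_y)}{1+\sum_y\omega(v_y)},\qquad \omega(v)=\frac{v_0^p}{\sum_{i=0}^{3k}v_i^p}.$$

**Far pairs look different.** Fix a far pair. Passing from $g$ to $g'$ translates all particles along one coordinate by $s^k\langle w_1\otimes\cdots\otimes w_k,Z_0\rangle$. Some coordinate of $Z_0$ has size at least $M^{kJ/8-k/2}$.

For any nonzero vector $u$, we have $\mathbb P(|\langle w_i,u\rangle|\le\eta\|u\|_\infty)\le\eta$. Apply this $k$ times with $\eta=1/(2k)$, each time to a fiber containing the largest remaining entry. With probability at least $1/2$, the translation has size at least $2^k\ge2$.

Now let $\eta=1/(300k)$. Given the $w_i$, the central point for $g$ is located in $[-1+\eta,1-\eta]^{3k}$ with probability at least $0.99$. Its weight $\omega$ is then $1-o(1)$. Every other particle differs from it in some coordinate by a nonzero even integer, so its location has sup norm at least $1+\eta$. At most $(R+1)^{3k}$ locations have sup norm at most $R$. The other weights therefore sum to at most

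$$\sum_{j\ge0}(2^{j+3})^{3k}\big(2^j(1+\eta)\big)^{-p}=o(1).$$

Thus $P=\chi_y/2+o(1)$, where $y$ is the central point.

If this event holds for both $g$ and $g'$, and the translation is at least $2$, then the two central points are distinct. Their signs then differ with probability $1/2$. Hence $|P(g)-P(g')|\ge0.9$ with probability at least $\frac12\cdot0.98\cdot\frac12>0.24$.

Take $M^{2k}$ independent blocks. Since $\log|\Omega|=o(M^{2k})$, Hoeffding's inequality and a union bound give a choice in which every far pair is separated in at least one fifth of the blocks. The stored pixels number at most $M^{20k^3}\le n/4$. Repeat the visible pixels equally often so that they fill at least half of the image, and pad with zeros. This defines $\Psi:\Omega\to\mathbb R^n$. The images of a far pair differ by at least $0.09$ in mean absolute value.

**The transformation is analytic.** We first bound $P$ when the stored pixels receive complex perturbations of size less than $3$. Each true unit vector $\bar v$ then becomes a vector $v$ with $\|v-\bar v\|_\infty<3\varrho$.

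Let $\mu=\|\bar v\|_\infty\ge1/(2\sqrt k)$. The denominator of $\omega(\bar v)$ is at least $\mu^p$, and it changes by at most $(3k+1)\cdot3p\varrho(\mu+3\varrho)^{p-1}=o(\mu^p)$. There are two cases for the numerator.

- If $|\bar v_0|\ge\sqrt\varrho$, its relative change is at most $(1+3\sqrt\varrho)^p-1=o(1)$.
- Otherwise, both $|\omega(v)|$ and $\omega(\bar v)$ are at most $2(4\sqrt{k\varrho})^p\le M^{-p/2}$. These particles contribute $o(1)$ in total.

It follows that

$$\sum_y|\omega(v_y)-\omega(\bar v_y)|\le o(1)\Big(1+\sum_y\omega(\bar v_y)\Big).$$

So $P$ is holomorphic and bounded by $2$ on this polydisc of radius $3$. By Cauchy's estimate, it is $2$-Lipschitz for the sup norm on the concentric polydisc of radius $2$.

Let $\tau(\theta,\cdot)$ apply $*(I+\frac\varrho8\sum_\sigma\theta_\sigma X_\sigma)$ to each stored particle. Let it add the resulting change in $P$ to each copy of that block's visible pixel. By (16), stored pixels move by at most $|\theta|/2$, so visible pixels move by at most $|\theta|$. Thus $\tau$ is analytic for $\ell_\infty$. It implements $\sigma$ at $\varepsilon e_\sigma$, where

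$$\varepsilon=8s/\varrho=32k^{21}M^{3/2-J/8}\le M^{-J/10}.$$

Apply Lemma 2, taking $\|\cdot\|'$ to be the mean absolute value. If $m\ge6M_0$, it gives $r\le100M^{-J/10}$. Otherwise $M=M_0$, and (15) gives $r\le e^{-c'J}$ for an absolute constant $c'>0$. In both cases $r\le L^{-c\log2m}$.

**Tightness.** The space $\mathfrak g_j$ is spanned by left-normed brackets indexed by words in nonzero multi-indices $\alpha\in\mathbb Z_{\ge0}^m$ of total degree $j$. Since $\sum_{\alpha\ne0}(4m)^{-|\alpha|}\le1/3$, the sum of $(4m)^{-\text{degree}}$ over nonempty words is at most $1/2$. Hence $N_\tau(j)\le(4m)^j$ for every analytic $\tau$.

Run the construction of Appendix A.1 with only the layers $a<J'=\lceil\log_2L\rceil$, setting $n_{J'}=n$ and $\rho_{J'}=1/\delta$. Then add uniform noise on the real norm ball of radius $\delta/2$. The distortion is at most $\delta$. At $t=1$, the residual $R_{J'}-\mathrm{id}$ has size at most $\delta\varepsilon_{J'}$, so the added noise hides it at a total variation cost of at most $n\varepsilon_{J'}\le\eta_{J'}/2$. The coupling argument is otherwise unchanged, and the finite version of (4) gives

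$$1/r\le2^{14}\delta^{-1}(4m)^{4J'}n^{2^{1-J'}}\le\delta^{-1}L^{C\log2m}.\qquad∎$$
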